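\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Hs}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}

\title{Stochastic Krasnoselskii-Mann Iterations:\\ A Short Proof via the Envelope of the Residual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Cortild, Cartis and Peypouquet showed that Stochastic Krasnoselskii-Mann iterations converge in a separable Hilbert space as soon as the sampled operators are nonexpansive and have finite variance at one fixed point. We give a short proof of their result, with the same hypotheses and the same constants. It covers the bounds on the random, running minimum and last-iterate residuals, and the almost sure convergence of the residuals and the iterates. The key observation is that the Moreau envelope of the squared residual stays within a factor two of the squared residual and, unlike the latter, is a supermartingale up to errors quadratic in the step-size. This replaces both the auxiliary trajectories and the pathwise crossing argument of the original proof. It also yields almost sure rates for the last iterate.

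\vspace{1em}\noindent\textbf{Keywords.} Krasnoselskii-Mann Iterations, Moreau Envelope, Supermartingales, Last-Iterate Convergence.

\vspace{1em}\noindent\textbf{Mathematics Subject Classification (2020)} 47J26, 62L20, 65K10, 90C15.
\end{abstract}

\section{Introduction}

Many algorithms in optimization are instances of one scheme for solving
\[
    \text{Find $p\in\Fix(T)=\{x\in\Hs\colon Tx=x\}$},
\]
where $\Hs$ is a real separable Hilbert space and $T\colon\Hs\to\Hs$ is nonexpansive, that is, $1$-Lipschitz. The scheme, due to Mann \cite{mann} and Krasnoselskii \cite{kras}, repeatedly moves the current point part of the way towards its image. When $T=\E[T_\xi]$ is an average of operators and only samples are available, it becomes
\begin{equation}\tag{SKM}\label{eq:SKM}
    x_{k+1}=(1-\lambda_k)x_k+\lambda_kT_{\xi_k}x_k\quad\text{for $k\ge0$}.
\end{equation}
Here $x_0\in\Hs$ and $(\lambda_k)\subset(0,1)$ are deterministic, and the $\xi_k$ are independent copies of $\xi$. Progress is measured by the \emph{residual} $r(x)=\|Tx-x\|$.

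Cortild, Cartis and Peypouquet \cite{ccp} analyzed \eqref{eq:SKM} for nonexpansive samples whose variance is finite at one fixed point. Their main result has three parts: rates for the residual at a random iterate and for the running minimum \cite[Theorem 2.10]{ccp}, a bound at the last iterate \cite[Theorem 2.11]{ccp}, and almost sure convergence of the residuals and, weakly, of the iterates \cite[Theorem 2.13]{ccp}.

\textbf{Motivation.} Averages of $r(x_k)^2$ are controlled by a telescoping sum. The difficulty is to pass from averages to individual iterates. Without noise this is immediate, because the residual is nonincreasing. With noise, one step can raise the expected squared residual by an amount of order $\lambda_k$, which is not summable (Remark \ref{rem:why}). Existing proofs get around this by following the process over many steps. We instead smooth the residual, and work with
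\begin{equation}\label{eq:Phi}
    \Phi(x)=\inf_{y\in\Hs}\left\{r(y)^2+4\|x-y\|^2\right\}.
\end{equation}
This function satisfies $\Phi\le r^2\le2\Phi$, and its expected increase in one step is at most of order $\lambda_k^2$. The deterministic reasoning therefore applies again.

\textbf{Contributions.}
\begin{enumerate}
    \item We prove the three theorems at full strength from two short lemmas. Beyond basic integration and Hilbert space theory, the only result we quote is Doob's convergence theorem for real supermartingales.
    \item The new step is the one-step inequality for $\Phi$ in Lemma \ref{lem:step}. Summing it gives the last-iterate bound, and applying Doob's theorem to it gives $r(x_k)\to0$. These two facts have unrelated proofs in \cite{ccp}.
    \item For the random and running minimum residuals we keep the usual telescoping sum, but need neither martingale convergence nor an auxiliary lemma on sequences.
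    \item As by-products, we obtain almost sure rates for the last iterate and a short derivation of the last-iterate complexity $\tilde{\mathcal O}(\varepsilon^{-4})$.
\end{enumerate}

\textbf{Comparison with Previous Works.} The following works are closest to ours in how they reach individual iterates.
\begin{itemize}
    \item In \cite{ccp}, the last iterate is compared with a noiseless trajectory restarted from each earlier iterate. Almost sure convergence is proved separately, by combining the convergence of an $\Hs$-valued martingale with a lemma on level crossings of the kind used for gradient methods \cite{bt,orabona}. Our inequality for $\Phi$ uses the same deterministic facts as their restart argument, but over a single step. This is what makes it usable for almost sure statements too.
    \item Bravo and Cominetti \cite{bc} subtract an averaged noise process from the iterates and study the resulting inexact iteration. The use of a random iterate also comes from their work. Chandak, Tamizholi and Bambos \cite{ctb} use such a process for cocoercive games in $\R^d$, and obtain almost sure convergence from the ODE method.
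    \item Tamizholi, Chandak and Singh \cite{tcs} combine restarted trajectories with a recursion on tail averages. They obtain last-iterate mean-square rates in $\R^d$ that improve on \cite{ccp} and are optimal up to logarithmic factors. The standard estimate \eqref{eq:key} below appears, along a noiseless trajectory, in their Lemma 3.
    \item Combettes and Madariaga \cite[Theorem 3.6]{cm} prove almost sure last-iterate rates through almost supermartingales. They require the noise level times the step-size to be summable, which excludes noise of constant size.
\end{itemize}

Moreau envelopes are established Lyapunov functions for stochastic algorithms. Davis and Drusvyatskiy \cite{dd} use the envelope of a weakly convex objective. Chen et al.\ \cite{chen} use that of a squared norm for contractive operators. Condat and Richt\'arik \cite{cr} use that of the objective for the last iterate of proximal stochastic gradient descent. We borrow this device, and are not aware of an earlier application of it to the squared fixed-point residual.

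Two other steps are not new. Lemma \ref{lem:var} merges \cite[Lemmas 2.3 and 2.4]{ccp}. The passage from vanishing residuals to weak convergence is the classical argument of Browder \cite{browder} and Opial \cite{opial}, with a countable dense set as in \cite{cp}. We prove both in full. Table \ref{tab:comparison} lists what has changed.

\begin{table}[ht]
    \centering\small
    \caption{Tools needed beyond the variance bound and the estimate on the distance to a fixed point.}
    \label{tab:comparison}
    \vspace{0.5em}
    \begin{tabular}{|l|l|l|}
        \hline
        \textbf{Conclusion} & \textbf{Proof in \cite{ccp}} & \textbf{Present proof}\\
        \hline
        Running minimum & Robbins-Siegmund theorem, sequence lemma & Dominated convergence\\
        Last iterate & One auxiliary trajectory per iterate & Sum of \eqref{eq:env}\\
        $r(x_k)\to0$ a.s. & $\Hs$-valued martingale, crossing lemma & Doob's theorem and \eqref{eq:env}\\
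        \hline
    \end{tabular}
\end{table}

\textbf{Structure.} Section \ref{sec:results} contains the complete proof. Section \ref{sec:special}, on which that proof does not depend, derives the by-products for two common step-size schedules.

\section{Convergence Results}\label{sec:results}

We state the hypotheses and bound the variance, then establish the one-step inequalities and deduce the three theorems.

\subsection{Assumptions}

The hypotheses are those of \cite{ccp}. The first two are in force throughout, and the third only where it is invoked. We write $\sigma(x)^2=\E\|T_\xi x-Tx\|^2$.

\begin{assumption}[Problem Assumption]\label{ass:problem}
    Almost every $T_\xi\colon\Hs\to\Hs$ is nonexpansive. For each $x\in\Hs$, the map $\xi\mapsto T_\xi x$ is measurable and Bochner integrable with mean $Tx$. The set $\Fix(T)$ is nonempty.
\end{assumption}

\begin{assumption}[Variance Assumption]\label{ass:variance}
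    There is a point $p_*\in\Fix(T)$ with $\sigma(p_*)\le\sigma_*<+\infty$.
\end{assumption}

\begin{assumption}[Parameter Assumption]\label{ass:parameter}
    We have $\sum_k\lambda_k=+\infty$ and $\sum_k\lambda_k^2<+\infty$.
\end{assumption}

By Jensen's inequality, $T$ is nonexpansive. After a null set of $\xi$ is discarded, $T_\xi x$ is measurable in $\xi$ and continuous in $x$. It is thus jointly measurable, and the iterates are random variables.

\begin{lemma}[Variance Bound]\label{lem:var}
    For all $x\in\Hs$ and $p\in\Fix(T)$, we have $\sigma(x)\le\sigma_*+\|x-p\|$.
\end{lemma}
\begin{proof}
    The random vector $T_\xi x-T_\xi y$ has norm at most $\|x-y\|$ and mean $Tx-Ty$, so its variance is at most $\|x-y\|^2-\|Tx-Ty\|^2$. By the triangle inequality in $L^2$,
    \[
        \sigma(x)\le\sigma(y)+\sqrt{\|x-y\|^2-\|Tx-Ty\|^2}.
    \]
    For the pair $(p,p_*)$ the root vanishes, so $\sigma(p)\le\sigma_*$. The pair $(x,p)$ then gives the claim.
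\end{proof}

\subsection{One-Step Inequalities}

Let $(x_k)$ be generated by \eqref{eq:SKM}, and let $\E_k$ denote expectation conditional on $\xi_0,\ldots,\xi_{k-1}$. Set
\[
    r_k=r(x_k),\qquad \alpha_k=\lambda_k(1-\lambda_k),\qquad \delta_k=\lambda_k^2\sigma(x_k)^2.
\]
The envelope $\Phi$ is an infimum of continuous functions, hence Borel measurable. It satisfies
\begin{equation}\label{eq:sandwich}
    \Phi(x)\le r(x)^2\le2\Phi(x).
\end{equation}
For the first inequality, take $y=x$ in \eqref{eq:Phi}. For the second, note that $r(x)\le r(y)+2\|x-y\|$ for every $y$, and use $(a+b)^2\le2(a^2+b^2)$.

\begin{lemma}[Distance and Envelope Inequalities]\label{lem:step}
    For all $k\ge0$ and $p\in\Fix(T)$, almost surely,
    \begin{align}
        \E_k\|x_{k+1}-p\|^2&\le\|x_k-p\|^2-\alpha_kr_k^2+\delta_k,\label{eq:dist}\\
        \E_k\Phi(x_{k+1})&\le\Phi(x_k)+4\delta_k.\label{eq:env}
    \end{align}
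\end{lemma}
\begin{proof}
    As $\xi_k$ is independent of the past, we may treat $x=x_k$ as deterministic. Write $\lambda=\lambda_k$ and $S=(1-\lambda)I+\lambda T$. Then $x_{k+1}$ has mean $Sx$ and variance $\delta_k$. Hence, for every $y\in\Hs$,
    \begin{align}
        \E_k\|x_{k+1}-Sy\|^2&=\|Sx-Sy\|^2+\delta_k\notag\\
        &=(1-\lambda)\|x-y\|^2+\lambda\|Tx-Ty\|^2-\alpha_k\|(Tx-x)-(Ty-y)\|^2+\delta_k\notag\\
        &\le\|x-y\|^2-\alpha_k\big(r(x)-r(y)\big)^2+\delta_k.\label{eq:key}
    \end{align}
    Taking $y=p$ gives \eqref{eq:dist}. Next, since $Sy$ lies on the segment from $y$ to $Ty$,
    \begin{equation}\label{eq:mono}
        r(Sy)\le\|TSy-Ty\|+\|Ty-Sy\|\le\|Sy-y\|+\|Ty-Sy\|=r(y).
    \end{equation}
    Using $Sy$ as a candidate in the infimum that defines $\Phi(x_{k+1})$, we get
    \[
        \E_k\Phi(x_{k+1})\le r(Sy)^2+4\,\E_k\|x_{k+1}-Sy\|^2\le r(y)^2+4\|x-y\|^2+4\delta_k.
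    \]
    The infimum over $y$ gives \eqref{eq:env}.
\end{proof}

\subsection{Residual Bounds and Convergence}

The bounds are expressed in terms of
\[
    A_K=\sum_{k<K}\alpha_k,\qquad
    \Lambda_K=\prod_{k<K}(1+2\lambda_k^2)^{-1},\qquad
    M_K=\frac{\dist(x_0,\Fix(T))^2+2\sigma_*^2\sum_{k<K}\lambda_k^2}{\Lambda_K}.
\]
The sequence $(\Lambda_K)$ is nonincreasing, $(M_K)$ is nondecreasing, and
\begin{equation}\label{eq:Lambda}
    \Lambda_K\ge\exp\Big(-2\sum_{k<K}\lambda_k^2\Big)\ge1-2\sum_{k<K}\lambda_k^2.
\end{equation}
For $K\ge1$, let $N_K\in\{0,\ldots,K-1\}$ be independent of $(\xi_k)$, with $\mathbb P(N_K=k)$ proportional to $\Lambda_{k+1}\alpha_k$. In this notation, the next three statements are Theorems 2.10, 2.11 and 2.13 of \cite{ccp}.

\begin{theorem}[Random and Running Minimum Residuals]\label{thm:random}
    For every $K\ge1$,
    \[
        \E[r_{N_K}^2]\le\frac{M_K}{A_K}.
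    \]
    Under Assumption \ref{ass:parameter}, $\E[r_{N_K}]=\mathcal O(A_K^{-1/2})$, and $\min_{k<K}r_k=o(A_K^{-1/2})$ almost surely.
\end{theorem}
\begin{proof}
    Fix $p\in\Fix(T)$ and let $u_k=\sigma_*^2+\E\|x_k-p\|^2$. Lemma \ref{lem:var} gives $\E[\sigma(x_k)^2]\le2u_k$, so \eqref{eq:dist} yields $u_{k+1}+\alpha_k\E[r_k^2]\le(1+2\lambda_k^2)u_k$. Multiplying by $\Lambda_{k+1}$, telescoping and using \eqref{eq:Lambda}, we find
    \[
        \Lambda_Ku_K+\sum_{k<K}\Lambda_{k+1}\alpha_k\E[r_k^2]\le u_0\le\|x_0-p\|^2+\sigma_*^2\Big(\Lambda_K+2\sum_{k<K}\lambda_k^2\Big).
    \]
    The infimum of the right-hand side over $p$ is $\Lambda_K(M_K+\sigma_*^2)$. For every $p$, we have $u_K\ge\sigma_*^2$ and $u_K\ge\frac12\E[\sigma(x_K)^2]$. Therefore, for all $K\ge0$,
    \begin{equation}\label{eq:bounds}
        \sum_{k<K}\Lambda_{k+1}\alpha_k\E[r_k^2]\le\Lambda_KM_K
        \quad\text{and}\quad
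        \E[\delta_K]\le2\lambda_K^2(M_K+\sigma_*^2).
    \end{equation}
    Dividing the first inequality by $\sum_{k<K}\Lambda_{k+1}\alpha_k\ge\Lambda_KA_K$ proves the bound on $\E[r_{N_K}^2]$.

    Under Assumption \ref{ass:parameter}, $A_K\to\infty$, and $(M_K)$ is bounded by \eqref{eq:Lambda}. Jensen's inequality gives the rate for $\E[r_{N_K}]$, and \eqref{eq:bounds} gives
    \begin{equation}\label{eq:summable}
        \E\sum_{k=0}^\infty\alpha_kr_k^2<+\infty\quad\text{and}\quad\E\sum_{k=0}^\infty\delta_k<+\infty.
    \end{equation}
    In particular, $\sum_k\alpha_kr_k^2<+\infty$ almost surely. On this event, $m_K=\min_{k<K}r_k^2$ tends to $0$, and so
    \[
        A_Km_K\le\sum_{k=0}^\infty\alpha_k\min\{m_K,r_k^2\}\longrightarrow0
    \]
    by dominated convergence.
\end{proof}

Summing the envelope inequality transfers this bound to the last iterate.

\begin{theorem}[Last-Iterate Residual]\label{thm:last}
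    For every $K\ge1$, with $Q_K=\sum_{k<K}\mathbb P(N_K=k)\sum_{i=k}^{K-1}\lambda_i^2$,
    \[
        \E[r_K^2]\le\frac{2M_K}{A_K}+16Q_K(M_K+\sigma_*^2).
    \]
\end{theorem}
\begin{proof}
    For each $k<K$, inequalities \eqref{eq:sandwich}, \eqref{eq:env} and \eqref{eq:bounds} give
    \[
        \tfrac12\E[r_K^2]\le\E[\Phi(x_K)]\le\E[\Phi(x_k)]+4\sum_{i=k}^{K-1}\E[\delta_i]\le\E[r_k^2]+8(M_K+\sigma_*^2)\sum_{i=k}^{K-1}\lambda_i^2.
    \]
    Average over $k$ with the law of $N_K$, and apply Theorem \ref{thm:random}.
\end{proof}

For almost sure convergence we use Doob's theorem: a real supermartingale that is bounded in $L^1$ converges almost surely to a finite limit \cite[Theorem 11.5]{williams}. If $(Y_k)$ and $(Z_k)$ are nonnegative and adapted, and $Y_0$ is integrable, then applying it to $Y_k-\sum_{i<k}Z_i$ shows that
\begin{equation}\label{eq:doob}
    \E_k[Y_{k+1}]\le Y_k+Z_k\ \text{for all $k$},\quad\E\sum_kZ_k<+\infty
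    \quad\Longrightarrow\quad(Y_k)\text{ converges in $\R$ a.s.}
\end{equation}

\begin{theorem}[Almost Sure Convergence]\label{thm:as}
    Under Assumption \ref{ass:parameter}, almost surely,
    \begin{enumerate}
        \item $r_k\to0$, and
        \item $(x_k)$ has a weak limit, which belongs to $\Fix(T)$.
    \end{enumerate}
\end{theorem}
\begin{proof}
    Let $P$ be a countable dense subset of $\Fix(T)$. By Lemma \ref{lem:step}, \eqref{eq:summable} and \eqref{eq:doob}, the following hold with probability one: $\Phi(x_k)$ converges, $\|x_k-p\|^2$ converges for every $p\in P$, and $\sum_k\alpha_kr_k^2<+\infty$. Fix such an outcome.
    \begin{enumerate}
        \item Since $\sum_k\alpha_k\Phi(x_k)<+\infty$ and $\sum_k\alpha_k=+\infty$, the limit of $\Phi(x_k)$ is $0$. Hence $r_k^2\le2\Phi(x_k)\to0$.
        \item The sequence $(x_k)$ is bounded, so it suffices to show that its weak subsequential limits are fixed points and coincide. Let $z$ be one of them. From $\|x_k-Tz\|\le r_k+\|x_k-z\|$ we get
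        \[
            \|z-Tz\|^2+2\langle x_k-z,z-Tz\rangle=\|x_k-Tz\|^2-\|x_k-z\|^2\le r_k^2+2r_k\|x_k-z\|.
        \]
        Passing to the limit along the subsequence gives $Tz=z$. Let $z'$ be another such limit. For $p,p'\in P$, the difference $\|x_k-p'\|^2-\|x_k-p\|^2$ converges, and hence so does $\langle x_k,p-p'\rangle$. Thus $\langle z-z',p-p'\rangle=0$. Letting $p\to z$ and $p'\to z'$ gives $z=z'$.\qedhere
    \end{enumerate}
\end{proof}

This completes the proof of the three theorems.

\begin{remark}[Why the Residual Is Smoothed]\label{rem:why}
    Inequality \eqref{eq:env} fails for $r^2$ in place of $\Phi$, whatever constant replaces $4$. On $\Hs=\R$, let $Tx$ be the projection of $x-1$ onto $[0,1]$, and let $T_\xi x=Tx+\xi$ with $\xi=\pm2$ equally likely. Then $\Fix(T)=\{0\}$ and $\sigma\equiv2$. For $x_0=2$ and $\lambda_0\le1/3$, the next iterate is $2+\lambda_0$ or $2-3\lambda_0$, with residual $1+\lambda_0$ or $1$. Thus $\E[r_1^2]\ge r_0^2+\lambda_0$, whereas $\delta_0=4\lambda_0^2$. The cause is the convex kink of $r^2$ at $2$, and the envelope removes such kinks.
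\end{remark}

\section{Special Cases}\label{sec:special}

The rates in \cite[Corollary 2.12]{ccp}, and the applications given there to gradient and splitting methods, follow from the three theorems, and we do not repeat them. We show instead that the envelope gives more for two standard schedules.

\subsection{Polynomially Decreasing Parameters}

Since \eqref{eq:env} is a conditional inequality, it can be rescaled to give almost sure rates. The rescaling is the one used in \cite[Theorem 1.4]{cm}.

\begin{proposition}[Almost Sure Last-Iterate Rate]\label{prop:asrate}
    Let $\lambda_k=\lambda_0(k+1)^{-a}$ with $\lambda_0\in(0,1)$ and $a\in(1/2,1)$. If $0<b\le1-a$ and $b<2a-1$, then $r_k=o(k^{-b/2})$ almost surely.
\end{proposition}
\begin{proof}
    Let $Y_k=(k+1)^b\Phi(x_k)$ and $Z_k=(k+1)^{b-1}r_k^2+4(k+2)^b\delta_k$. Since $(k+2)^b-(k+1)^b\le(k+1)^{b-1}$, inequalities \eqref{eq:sandwich} and \eqref{eq:env} give $\E_k[Y_{k+1}]\le Y_k+Z_k$. We have $(k+1)^{b-1}=\mathcal O(\alpha_k)$ and $b-2a<-1$, so $\E\sum_kZ_k<+\infty$ by \eqref{eq:bounds} and \eqref{eq:summable}. By \eqref{eq:doob}, $(Y_k)$ converges almost surely. Its limit is $0$, because $\sum_kY_k/(k+1)\le\sum_kZ_k<+\infty$.
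\end{proof}

For $a>2/3$ we may take $b=1-a$. The almost sure rate of Theorem \ref{thm:random} then holds for the residual itself, and not only for its running minimum.

\subsection{Horizon-Dependent Parameters}

The proof of \eqref{eq:env} discards the negative term in \eqref{eq:key}. We can use that term by letting the smoothing parameter decrease towards the horizon, as is done for function values in \cite{cr}.

\begin{proposition}[Sharper Last-Iterate Rate]\label{prop:sharp}
    For any $(\lambda_k)\subset(0,1)$ and $K\ge1$,
    \[
        \E[r_K^2]\le2e\ln(e+4A_K)\left(\frac{\dist(x_0,\Fix(T))^2}{A_K}+2(M_K+\sigma_*^2)\sum_{k<K}\frac{\lambda_k^2}{A_K-A_k}\right).
    \]
    In particular, $\E[r_K]=\mathcal O(K^{-1/4}\ln K)$ if $\lambda_k\equiv cK^{-1/2}$ with $c\in(0,1)$.
\end{proposition}
\begin{proof}
    Let $\Psi_t(x)=\inf_y\{t\,r(y)^2+\|x-y\|^2\}$, so that $\Phi=4\Psi_{1/4}$. Set $\theta=1/\ln(e+4A_K)\le1$ and $t_k=\frac14+\theta(A_K-A_k)$. Insert $(r(x)-r(y))^2\ge\frac{\theta}{1+\theta}r(x)^2-\theta r(y)^2$ into \eqref{eq:key}. Using the candidate $Sy$ and \eqref{eq:mono} as before, we obtain, for $k<K$,
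    \[
        \E_k\Psi_{t_{k+1}}(x_{k+1})\le\Psi_{t_k}(x_k)-\frac{\theta\alpha_k}{1+\theta}r_k^2+\delta_k.
    \]
    The numbers $v_k=\E[\Psi_{t_k}(x_k)]/t_k$ satisfy $v_k\le\E[r_k^2]$, and $t_k-t_{k+1}=\theta\alpha_k$. Hence
    \[
        v_{k+1}\le\left(1+\frac{\theta(t_k-t_{k+1})}{(1+\theta)t_{k+1}}\right)v_k+\frac{\E[\delta_k]}{t_{k+1}}.
    \]
    As $\alpha_k\le\frac14\le t_{k+1}$, we have $t_k\le(1+\theta)t_{k+1}$. The factor in front of $v_k$ is therefore at most
    \[
        1+\theta(1-t_{k+1}/t_k)\le1+\theta\ln(t_k/t_{k+1})\le(t_k/t_{k+1})^\theta.
    \]
    These factors are at least $1$, and their product is at most $(4t_0)^\theta\le e$. Thus
    \[
        \tfrac12\E[r_K^2]\le\E[\Phi(x_K)]=v_K\le e\left(\frac{\dist(x_0,\Fix(T))^2}{t_0}+\sum_{k<K}\frac{\E[\delta_k]}{t_{k+1}}\right),
    \]
    where we bounded $v_0$ by taking $y\in\Fix(T)$. The first claim follows from $t_0\ge\theta A_K$, $t_{k+1}\ge\theta(A_K-A_k)$ and \eqref{eq:bounds}. For the constant schedule, $M_K=\mathcal O(1)$, $A_K=\Theta(K^{1/2})$, and the sum in the statement is $\mathcal O(K^{-1/2}\ln K)$.
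\end{proof}

The resulting oracle complexity is $\tilde{\mathcal O}(\varepsilon^{-4})$, against $\mathcal O(\varepsilon^{-6})$ from Theorem \ref{thm:last}. An improvement of this kind is due to \cite{tcs}. In $\R^d$, that work proves the same rate for uniformly bounded variance, and $\mathcal O(K^{-1/4+\eta})$ for any $\eta>0$ when the variance grows affinely with $\|x\|^2$.

\section{Conclusion}

The convergence theorems of \cite{ccp} for nonexpansive operators follow from a variance bound and the single estimate \eqref{eq:key}, which compares a noisy step from $x$ with an exact step from $y$. Taking $y$ to be a fixed point controls the residual on average. Optimizing over $y$ shows that the envelope of the squared residual is almost a supermartingale, and this carries the control over to individual iterates, both in expectation and almost surely.

\paragraph{Outlook.} Inequality \eqref{eq:env} uses only that the noise is centered, and that the exact step is nonexpansive and does not increase the residual. It would be interesting to find a comparable envelope for inertial schemes, whose residuals need not be monotone even without noise.

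{\small
\begin{thebibliography}{99}

\bibitem{bt} D.~P. Bertsekas and J.~N. Tsitsiklis. Gradient convergence in gradient methods with errors. \emph{SIAM J. Optim.}, 10(3):627--642, 2000.

\bibitem{bc} M.~Bravo and R.~Cominetti. Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds. \emph{SIAM J. Control Optim.}, 62(1):191--219, 2024.

\bibitem{browder} F.~E. Browder. Nonexpansive nonlinear operators in a Banach space. \emph{Proc. Natl. Acad. Sci. USA}, 54(4):1041--1044, 1965.

\bibitem{ctb} S.~Chandak, R.~Tamizholi, and N.~Bambos. Last-iterate guarantees for learning in co-coercive games. arXiv:2604.19065, 2026.

\bibitem{chen} Z.~Chen, S.~T. Maguluri, S.~Shakkottai, and K.~Shanmugam. Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes. In \emph{Advances in Neural Information Processing Systems 33}, 2020.

\bibitem{cm} P.~L. Combettes and J.~I. Madariaga. Almost supermartingale extensions of Olivier's theorem. arXiv:2607.02489, 2026.

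\bibitem{cp} P.~L. Combettes and J.-C. Pesquet. Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping. \emph{SIAM J. Optim.}, 25(2):1221--1248, 2015.

\bibitem{cr} L.~Condat and P.~Richt\'arik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.

\bibitem{ccp} D.~Cortild, C.~Cartis, and J.~Peypouquet. Stochastic Krasnoselskii-Mann iterations: Convergence without uniformly bounded variance. arXiv:2604.22581, 2026. Numbering follows the version dated September 14, 2026.

\bibitem{dd} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 29(1):207--239, 2019.

\bibitem{kras} M.~A. Krasnoselskii. Two remarks on the method of successive approximations. \emph{Uspekhi Mat. Nauk}, 10(1):123--127, 1955.

\bibitem{mann} W.~R. Mann. Mean value methods in iteration. \emph{Proc. Amer. Math. Soc.}, 4(3):506--510, 1953.

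\bibitem{opial} Z.~Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. \emph{Bull. Amer. Math. Soc.}, 73(4):591--597, 1967.

\bibitem{orabona} F.~Orabona. Almost sure convergence of SGD on smooth non-convex functions. Blog post, \emph{Parameter-free Learning and Optimization Algorithms}, 2020.

\bibitem{tcs} R.~Tamizholi, S.~Chandak, and R.~Singh. Optimal last-iterate bounds for nonexpansive stochastic approximation. arXiv:2611.13846, 2026.

\bibitem{williams} D.~Williams. \emph{Probability with Martingales}. Cambridge University Press, 1991.

\end{thebibliography}
}

\end{document}
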